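# On polyhedra related to factors without reversible odd dicycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Makai proved that the linear program of the weighted even factor problem has integer primal and dual optima if the weights are integers and every odd dicycle is *reversible*, that is, its reverse exists and has the same weight. We extend this to all integer-weighted digraphs by forbidding exactly the reversible odd dicycles. An explicit program with 0-1 coefficients then has integer primal and dual optima, even under matroid constraints on tails and heads. Without matroids, both optima can be found in strongly polynomial time. It follows that the even factor program has integrality gap at most $g/(g-1)$ whenever the odd dicycles shorter than $g$ are reversible.

We also prove an integer min-max formula for any prescribed family of forbidden reversible odd dicycles. For an arbitrary family of forbidden dicycles, the formula survives all additions of sources, sinks and vertex weights if and only if the associated degree function is M-concave.

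## 1 Introduction

Let $G=(V,A)$ be a digraph without loops and parallel edges, with a weight function $c$ on $A$. We write $\delta^{out}(v)$ and $\delta^{in}(v)$ for the sets of edges leaving and entering $v$, and $i(S)$ for the set of edges spanned by $S$. A *factor* is the edge set of a collection of vertex-disjoint dipaths and dicycles. It is an *even factor* if all its dicycles are even. This notion is due to Cunningham and Geelen [3]. Finding a largest even factor is NP-hard in general.

An edge $uv$ is *symmetric* if $vu\in A$. We call a dicycle $C$ *reversible* if its edges are symmetric and its reverse $\overline C$ satisfies $c(\overline C)=c(C)$. The pair $(G,c)$ is *hardly symmetric*, or *odd-cycle-symmetric*, if every odd dicycle is reversible. The natural relaxation of the even factor problem is

$$\max\{cx:\ x\ge0,\ \ x(\delta^{out}(v))\le1,\ x(\delta^{in}(v))\le1\ (v\in V),\ \ x(i(S))\le|S|-1\ (|S|\text{ odd})\}. \tag{1}$$

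**Theorem 1.1 (Király and Makai [6]).** *For a hardly symmetric pair with integral $c$, both (1) and its dual have integer optimal solutions. The odd sets with positive dual variable can be chosen to form a laminar family and to induce strongly connected symmetric subgraphs.*

Several results have been added since.

- For hardly symmetric pairs, Takazawa gave a primal-dual algorithm [13] and extended dual integrality to even factors with matroid constraints [14].
- Kobayashi and Takazawa [7] showed that the degree sequences of even factors form a jump system exactly in odd-cycle-symmetric digraphs. They also proved M-concavity for the weighted problem on hardly symmetric pairs.
- Takazawa [15] proved dual integrality in a framework of excluded $t$-factors. It assumes an expansion property, and weights that are vertex-induced on each excluded set.
- If only some odd cycles are forbidden, there are unweighted formulae for digraphs by Pap [10] and by Pap and Szegő [12].
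- For weighted undirected 2-matchings, Pap [11] gave a TDI description for any family of forbidden odd cycles, extending the triangle-free case of Cornuéjols and Pulleyblank [2]. His description is implicit and has large coefficients.

Here we treat weights, directions and partial prohibition together. Our starting point is that irreversible odd dicycles need not be absent from the digraph. It is enough that they are not forbidden in the solution.

Call $F\subseteq A$ *balanced* if it contains the reverse of each of its edges and all dicycles in $F$ are reversible. Let $r^{out}$ and $r^{in}$ be the rank functions of two matroids on $V$. A factor is *independent* if its set of tails is independent in the first matroid and its set of heads is independent in the second. Our main result makes no symmetry assumption.

**Theorem 1.2.** *Let $G$ be any digraph and let $c$ be integral. The maximum of $cx$ subject to $x\ge0$ and*

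$$\sum_{v\in X}x(\delta^{out}(v))\le r^{out}(X)\qquad\text{for every }X\subseteq V, \tag{2}$$

$$\sum_{v\in X}x(\delta^{in}(v))\le r^{in}(X)\qquad\text{for every }X\subseteq V, \tag{3}$$

$$x(F)\le|S|-1\qquad\text{for every odd }S\subseteq V\text{ and balanced }F\subseteq i(S) \tag{4}$$

*is attained by an independent factor without reversible odd dicycles. The dual program has an integer optimal solution with the following properties.*

- *The sets $X$ used in (2) form a chain, and so do those used in (3).*
- *The sets $S$ used in (4) form a laminar family.*
- *Each such $S$ is used with a single $F$, and the undirected graph underlying $(S,F)$ is factor-critical.*

*If both matroids are free, such primal and dual solutions can be found in strongly polynomial time.*

Theorem 1.1 follows by taking free matroids and a hardly symmetric pair (see Section 4). For other pairs the optimal factor may contain irreversible odd dicycles, as the NP-hardness of the even factor problem leads one to expect. Nevertheless, the theorem bounds the integrality gap of (1) in every digraph. We derive it from a min-max formula, stated in Section 3, in which any family of reversible odd dicycles may be forbidden.

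The proof builds on several known ideas. Blossoms are due to Edmonds [4]. Switching one edge at a time until a forbidden dicycle closes is Pap's method [9], and the dual change follows Takazawa [13]. Shrinking sets that have no allowed cover goes back to Cornuéjols, Hartvigsen and Pulleyblank [1], and its weighted form to Pap [11]. Cunningham and Geelen [3] were the first to add the matroids by valuated matroid intersection.

## 2 Preliminaries

Let $\mathcal C$ be a family of dicycles of $G$, called *forbidden*. A factor is *admissible* if it contains no forbidden dicycle. The sets of tails and heads of a factor $M$ are denoted by $\mathrm{tl}(M)$ and $\mathrm{hd}(M)$.

A *cover* of $U\subseteq V$ is a factor with $|U|$ edges, all in $i(U)$. We say that $M$ *covers* $U$ if $M\cap i(U)$ is a cover of $U$. Let $\varphi(U)$ be the maximum weight of an admissible cover of $U$, or $-\infty$ if there is none.

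Consider a nonnegative vector $y=(\lambda^{out},\lambda^{in},z)$, where $\lambda^{out},\lambda^{in}\in\mathbb R^V$ and $z$ is indexed by the sets of size at least two. Put $\mathcal F=\{T:z_T>0\}$ and $\lambda(X,Y)=\lambda^{out}(X)+\lambda^{in}(Y)$, and define

$$s(uv)=\lambda^{out}_u+\lambda^{in}_v+\sum_{T\ni u,v}z_T-c(uv),$$

$$\beta(U)=\lambda(U,U)+\sum_Tz_T|T\cap U|-\sum_{T\subseteq U}z_T,\qquad \zeta(U)=\sum_{T\cap U\neq\emptyset}z_T(|T\cap U|-1).$$

We call $s(e)$ the *slack* of $e$, and $e$ is *tight* if $s(e)=0$. The vector $y$ is a *certificate* if $\mathcal F$ is laminar, $s\ge0$, and

$$\varphi(S)\le\beta(S)\qquad\text{for every }S\in\mathcal F. \tag{5}$$

Note that $\beta(V)=\lambda(V,V)+\sum_Tz_T(|T|-1)$ is the dual objective of (1). If all odd dicycles are forbidden, then (5) is void for odd sets.

A set $U$ is *closed* if it contains every member of $\mathcal F$ that it meets. For closed $U$ we have $\beta(U)=\lambda(U,U)+\zeta(U)$. Both $\beta$ and $\zeta$ are additive on disjoint closed sets.

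**Lemma 2.1.** *Let $y$ be a certificate, $U$ a closed set and $M\subseteq i(U)$ an admissible factor. Then*

$$c(M)\le\lambda(\mathrm{tl}(M),\mathrm{hd}(M))+\zeta(U). \tag{6}$$

*In particular, $\varphi(U)\le\beta(U)$. Say that $M$ is* exact on $U$ *if (6) holds with equality. If $M$ is exact on $V$, then*

*(a) every edge of $M$ spanned by no member of $\mathcal F$ is tight;*

*(b) every maximal member $S$ of $\mathcal F$ spans at least $|S|-1$ edges of $M$;*

*(c) $\varphi(U')=\beta(U')$ for every closed set $U'$ covered by $M$.*

*Proof.* Let $S_1,\dots,S_k$ be the maximal sets among the members of $\mathcal F$ covered by $M$. Let $M'$ consist of the edges of $M$ outside these sets. By (5),

$$c(M)\le\sum_j\beta(S_j)+\sum_{e\in M'}(c(e)+s(e)).$$

The $\lambda$-terms on the right add up to $\lambda(\mathrm{tl}(M),\mathrm{hd}(M))$. If $T\in\mathcal F$ lies in some $S_j$, then the coefficient of $z_T$ is $|T|-1$. Otherwise $M$ does not cover $T$, and the coefficient is $|M\cap i(T)|\le|T|-1$; it is zero if $T\not\subseteq U$. This proves (6), and the case of equality gives (a) and (b).

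In (c), no edge of $M$ joins $U'$ and $V-U'$. So (6) for $V$ is the sum of (6) for $U'$ and for $V-U'$, and both hold with equality. □

We define *blossoms*, which are subgraphs of $G$, recursively. A single vertex is a blossom. Let $B_1,\dots,B_k$ be vertex-disjoint blossoms, where $k\ge3$ is odd, and let $u_j,v_j\in V(B_j)$. Add to their union the edges $u_jv_{j+1}$, with indices modulo $k$, and the reverses of these edges. The result $B$ is a blossom if it contains a forbidden dicycle through all the edges $u_jv_{j+1}$. The *sub-blossoms* of $B$ are $B$ itself and the sub-blossoms of the $B_j$.

**Lemma 2.2.** *Let $B$ be a blossom with vertex set $S$. Its underlying graph is factor-critical. For all $u,v\in S$, $B$ has a factor $L_{uv}$ with tail set $S-u$ and head set $S-v$ that consists of an even, possibly trivial, dipath from $v$ to $u$ and of even dicycles. The vertex set $T$ of each sub-blossom spans exactly $|T|-1$ edges of $L_{uv}$.*

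*Proof.* In the underlying graph, $B-v$ has a perfect matching $J_v$ with $(|T|-1)/2$ edges in each such $T$. Indeed, if $v\in V(B_1)$, take $u_2v_3,u_4v_5,\dots,u_{k-1}v_k$ and use induction in each $B_j$. The union of $J_u$ and $J_v$, with multiplicities, consists of an even path between $v$ and $u$, even cycles and doubled edges. Orienting it gives $L_{uv}$. □

Given a certificate, we use two notions of criticality.

- A set $S$ is *critical* if for all $u,v\in S$ there is an admissible factor with tail set $S-u$, head set $S-v$ and weight $\lambda(S-u,S-v)+\zeta(S)$.
- A set $S$ is *blossom-critical* if it is the vertex set of a blossom with only tight edges, and every member of $\mathcal F$ inside $S$ is the vertex set of one of its sub-blossoms.

Singletons have both properties. If all forbidden dicycles are odd, then the factors $L_{uv}$ show that a closed blossom-critical set is critical.

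Let $V^+$ and $V^-$ be two copies of $V$. For a factor $M$ put $\partial M=\sum_{uv\in M}(\chi_{v^-}-\chi_{u^+})$. The *degree function* of $(G,c,\mathcal C)$ is

$$f(a)=\max\{c(M):M\text{ admissible},\ \partial M=a\}\qquad(a\in\mathbb Z^{V^+\cup V^-}).$$

Its domain, the set where it is finite, lies in a unit cube and in the hyperplane of coordinate sum zero. The function is *M-concave* if, for all $a,b$ in its domain and every $i$ with $a_i>b_i$, there is a $j$ with $a_j<b_j$ and

$$f(a)+f(b)\le f(a-\chi_i+\chi_j)+f(b+\chi_i-\chi_j). \tag{7}$$

We need three known facts about functions with finite nonempty domain.

**(F1)** M-concavity is preserved by adding a linear function, by supremal convolution, and by restriction to an integer box that meets the domain [8, Theorem 6.13].

**(F2)** Let $f$ be M-concave and integer-valued. Let $J$ be the set of integer points of an integral generalized polymatroid, and suppose that $J$ meets the domain of $f$. Then some integer vector $p$ satisfies $\max_Jf=\max_a(f(a)-pa)+\max_{a\in J}pa$ [8, Theorem 8.17].

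**(F3)** If a rational-valued degree function $f$ is not M-concave, then for some rational $p$ the function $f(a)+pa$ has exactly two maximizers, and their difference is not of the form $\chi_i-\chi_j$.

For (F3), recall that $f$ is M-concave if the maximizers of each linear perturbation form, up to translation, the bases of a matroid [8, Theorem 6.30]. By [5], a set of 0-1 vectors with constant sum is the set of bases of a matroid if all edges of its convex hull have directions $\chi_i-\chi_j$. So some set of maximizers has an edge of another direction, and a further perturbation exposes this edge.

## 3 A min-max formula for forbidden dicycles

The formula that we study is

$$\max\{c(M):M\text{ admissible}\}=\min\{\beta(V):y\text{ a certificate}\}. \tag{8}$$

For a matroid with rank function $r$, let $\hat r(p)$ be the maximum $p$-weight of an independent set. The matroid form of (8) is

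$$\max\{c(M):M\text{ admissible and independent}\}=\min\{\hat r^{out}(\lambda^{out})+\hat r^{in}(\lambda^{in})+\zeta(V):y\text{ a certificate}\}. \tag{9}$$

In both formulae, $\max\le\min$ follows from (6).

**Theorem 3.1.** *Suppose that $c$ is integral and every forbidden dicycle is odd and reversible. Then the degree function is M-concave, and (9) holds for any two matroids. The minimum is attained by an integer certificate in which all members of $\mathcal F$ are blossom-critical.*

Nothing is assumed here about the dicycles that are not forbidden.

We can also determine exactly when (8) holds in a robust way. An *extension* of $(G,c,\mathcal C)$ has the same forbidden dicycles and is obtained in two steps. First, replace $c(uv)$ by $c(uv)+p^{out}_u+p^{in}_v$ for some rational vectors $p^{out},p^{in}$. Then add new vertices, each a source or a sink, and edges of arbitrary rational weight incident with them.

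**Theorem 3.2.** *Let $c$ be rational and let $\mathcal C$ be any family of dicycles, odd or even. Then (8) holds in every extension if and only if the degree function is M-concave. In that case, if $c$ is integral, (9) holds for any two matroids and its minimum is attained by an integer certificate.*

This covers instances outside Theorem 3.1. Take $V=\mathbb Z_5$ with the edges $(v,v+1)$ and $(v,v+2)$ of weight one, and forbid the two Hamiltonian dicycles. No edge is symmetric.

If nothing is forbidden, the domain of $f$ is a translate of the family of bases of a matroid, by (F1). The bipartite graph with edges $u^+v^-$ ($uv\in A$) is a 10-cycle. So the prohibition removes a single base, all of whose single-element exchanges are bases. Such a removal leaves a matroid, since an exchange that would produce the removed base can use another element of the target base instead. As $f$ is linear on its domain, it is M-concave.

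For general $\mathcal C$ we do not claim that (5) is easy to check. It can be eliminated for families defined by group labels. Let $\psi$ assign elements of a group to the symmetric edges, with $\psi(vu)=\psi(uv)^{-1}$. A dicycle is *null* if its edges are symmetric and the product of the labels along it is the identity.

**Theorem 3.3.** *Suppose that every null odd dicycle is reversible. Then Theorem 1.2 remains true if "reversible" is replaced by "null", both in its statement and in the definition of balanced sets. In the running time, group operations and identity tests count as single steps.*

Theorem 1.2 is the case of the group $\mathbb Z$ with $\psi(uv)=c(uv)-c(vu)$.

For another special case, take a group-labelled undirected graph, and apply Theorem 3.3 with free matroids to all symmetric integer weights. Consider the 2-matchings, that is, the nonnegative integer vectors on the edges with all degrees at most 2. The convex hull of those whose support has no null odd cycle is described by nonnegativity, the degree constraints and the undirected form of (4). For these families, this replaces the implicit inequalities of [11] by explicit ones with 0-1 coefficients. The trivial group gives twice the matching polytope.

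Section 4 applies Theorem 1.2 to even factors. Section 5 contains the main argument, and Sections 6 and 7 derive the theorems from it.

## 4 Even factors in arbitrary digraphs

Call an odd dicycle $C$ *harmless* if it is reversible, or if $G[V(C)]$ has an even factor of weight at least $c(C)$. Let $\nu$ be the maximum weight of an even factor and $\tau^*$ the optimum of (1). Let $\tau$ be the minimum value of an integer dual solution of (1) whose odd sets form a laminar family.

**Corollary 4.1.** *Let $c$ be integral and $3\le g\le\infty$. If every odd dicycle of length less than $g$ is harmless, then*

$$(1-1/g)\,\tau\le\nu\le\tau^*\le\tau.$$

*In particular, if all odd dicycles are harmless, then (1) has an integer optimum and an integer laminar dual optimum.*

*Proof.* Only the first inequality needs proof. Apply Theorem 1.2 with free matroids, and let $M$ be the optimal factor. Move the multiplier of each set $X$ to each of its vertices, and the multiplier of $(S,F)$ to $S$. This gives an integer laminar dual solution of (1) of value $c(M)$, so $\tau\le c(M)$.

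By optimality, $M$ has no edge of negative weight. Its odd dicycles are irreversible. Replace each harmless one by an even factor on its vertex set of at least the same weight. From each of the others, which have length at least $g$, delete a lightest edge. The resulting even factor has weight at least $(1-1/g)c(M)$. □

The last assertion of Theorem 1.1 also follows. Any two vertices of a factor-critical graph are joined by an even path. So for each set $S$ used in the dual, $G[S]$ is strongly connected and each of its edges lies on an odd dicycle. In a hardly symmetric pair these edges are symmetric.

If the odd dicycles shorter than $g$ are reversible, then we can simply delete a lightest edge from every odd dicycle of $M$. This is a strongly polynomial $(1-1/g)$-approximation algorithm for the weighted even factor problem.

An error of order $1/g$ in Corollary 4.1 cannot be avoided. For odd $g$, take a dicycle $v_1v_2\dots v_g$, a source $q$, a sink $t$ and the edges $v_1t,qt,qv_3$, with all weights one. A factor with $g+1$ edges has $v_2,\dots,v_g$ as tails and $v_2$ as a head, so it contains the dicycle. Hence $\nu\le g$. Now put $1/2$ on $v_1v_2,v_2v_3,v_1t,qt,qv_3$ and $1$ on the other edges. This vector is feasible in (1), so $\tau^*\ge g+1/2$.

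## 5 Proof of the min-max formula

We treat two hypotheses together.

**(R)** Every forbidden dicycle is odd and reversible.

**(M)** The degree function is M-concave.

*Shrinkable* will mean blossom-critical under (R) and critical under (M). In both cases, a closed shrinkable set is critical. A certificate is *regular* if it is integer and all members of $\mathcal F$ are shrinkable.

**Proposition 5.1.** *If $c$ is integral and (R) or (M) holds, then there are an admissible factor $M$ and a regular certificate with $c(M)=\beta(V)$.*

*Proof.* A *state* is a pair $(y,M)$ such that $y$ is a regular certificate, $M$ is admissible and exact on $V$, and every vertex $v$ with $\lambda^{in}_v>0$ is a head of $M$. For example, take $M=\emptyset$, $\lambda^{in}=0$, $z=0$, and let every $\lambda^{out}_v$ be the maximum of $0$ and the edge weights.

For a state put

$$D=\{v\notin\mathrm{tl}(M):\lambda^{out}_v>0\}.$$

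Then $c(M)=\beta(V)-\lambda^{out}(D)$. Choose a state that minimizes the nonnegative integer $\beta(V)$ and, subject to this, minimizes $d=|D|$. Suppose for a contradiction that $d>0$.

By a *partition* we mean a partition of $V$ into closed shrinkable sets, called *nodes*. The maximal members of $\mathcal F$ and the remaining singletons form a partition $\mathcal P_0$.

For a partition $\mathcal P$, let $H(\mathcal P)$ be the digraph on the nodes whose edges are

- the tight edges of $G$ between different nodes, and
- one loop at each node $P$ with $\varphi(P)=\beta(P)$.

A dicycle of $H(\mathcal P)$ is *good* if the union $U$ of its nodes satisfies $\varphi(U)=\beta(U)$, and *bad* otherwise. Loops count as dicycles and are good. A factor of $H(\mathcal P)$ is *good* if all its dicycles are good.

**Claim 5.2.** *Let $U$ be the union of the nodes of a possibly trivial dipath of $H(\mathcal P)$. For any $v$ in its first node and $u$ in its last node, there is an admissible factor with tail set $U-u$ and head set $U-v$ that is exact on $U$.*

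*Proof.* Take the edges of the dipath. In each node, add the factor given by criticality that omits the entry vertex as a head and the exit vertex as a tail. Here $v$ is the first entry vertex and $u$ is the last exit vertex. Every dicycle of the union lies within one node, so the union is admissible. A tight edge $ww'$ between different nodes has weight $\lambda^{out}_w+\lambda^{in}_{w'}$, so adding the weights gives equality in (6). □

**Claim 5.3.** *The union $U$ of the nodes of a bad dicycle $\Delta$ is closed and shrinkable.*

*Proof.* A union of closed sets is closed. Let $\Delta$ have nodes $P_1,\dots,P_k$, where $k\ge2$, and edges $u_jv_{j+1}$ with $u_j,v_j\in P_j$.

Assume (R). These edges and the factors $L_{u_jv_j}$ of the blossoms on the $P_j$ form a cover $L$ of $U$. Its edges are tight and its weight is $\beta(U)$. Let $C$ be its dicycle through the edges of $\Delta$. Then $|C|\equiv k\pmod 2$, and all other dicycles of $L$ are even.

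Since $\Delta$ is bad, $L$ is not admissible, so $C$ is forbidden. Hence $k$ is odd and $C$ is reversible. Each dual variable contributes equally to $s(C)$ and $s(\overline C)$, so $s(\overline C)=s(C)=0$. As slacks are nonnegative, the edges $v_{j+1}u_j$ are tight. The blossoms on the $P_j$ therefore combine into a blossom which shows that $U$ is blossom-critical.

Assume (M), and let $u,v\in U$. Delete from $\Delta$ the edge leaving the node of $u$. Claim 5.2 gives a factor, exact on $U$, with tail and head sets $(U-u,U-v')$ for some $v'$. Deleting instead the edge entering the node of $v$ gives one with $(U-u',U-v)$ for some $u'$. We seek one with $(U-u,U-v)$, so we may assume that $u'\ne u$ and $v'\neq v$.

Apply (7) to the $\partial$-vectors of these two factors, in this order, with $i=v^-$. Then $j=v'^-$ or $j=u'^+$. We obtain two admissible factors in $i(U)$ of at least the same total weight. The sum of their bounds in (6) is unchanged, so both are exact on $U$. If $j=u'^+$, the second is a cover of $U$, which is impossible since $\Delta$ is bad. So $j=v'^-$, and the first is the required factor. □

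A node is *out-positive* if $\lambda^{out}$ is positive on all its vertices, and *in-positive* is defined in the same way. A good factor $K$ of $H(\mathcal P)$ is *feasible* if every in-positive node is a head of $K$. A node is *deficient* in $K$ if it is out-positive and is not a tail of $K$.

A feasible $K$ can be lifted to a state with the same $y$. For each dicycle of $K$, take an admissible cover of weight $\beta(U)$ of the union $U$ of its nodes. For each dipath, including the isolated nodes, use Claim 5.2 with $\lambda^{in}_v=0$ and, if possible, with $\lambda^{out}_u=0$. The set $D$ of the new state consists of one vertex from each deficient node, and this vertex can be chosen freely. By the minimality of $d$,

$$\text{every feasible factor of every }H(\mathcal P)\text{ has at least }d\text{ deficient nodes.} \tag{10}$$

Call a feasible factor *extreme* if it has exactly $d$ deficient nodes.

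Let $K_0$ consist of the edges of $M$ between different nodes of $\mathcal P_0$ and of the loops at the nodes covered by $M$. By Lemma 2.1(a)–(c), it is a factor of $H(\mathcal P_0)$. By (b), $M$ covers the union of the nodes of any dicycle of $K_0$, so $K_0$ is good by (c). A node that is not a head of $K_0$ contains a vertex that is not a head of $M$, and likewise for tails. So $K_0$ is feasible and has at most $d$ deficient nodes. By (10), it is extreme.

A *barrier* for $\mathcal P$ consists of a partition $\mathcal Q$, whose nodes are unions of nodes of $\mathcal P$, and a set $R\subseteq\mathcal Q$ of out-positive nodes, such that

$$\mathcal Q\setminus\mathcal P\subseteq R\qquad\text{and}\qquad|N|\le|R|-d.$$

Here $N$ is the set of heads of those edges of $H(\mathcal Q)$, loops included, whose tail is in $R$. We write $W=\bigcup R$ and $Z=\bigcup N$.

**Claim 5.4.** *Let $(\mathcal Q,R)$ be a barrier for $\mathcal P$ and let $K$ be an extreme factor of $H(\mathcal P)$. Then all deficient nodes of $K$ lie in $W$. Every node of $\mathcal P$ in $Z$ is the head of an edge of $K$ with tail in $W$.*

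*Proof.* For $X\subseteq V$, let $n(X)$ be the number of nodes of $\mathcal P$ contained in $X$. An edge of $K$ with tail in $W$ either has its head in $Z$ or lies inside some $Q\in R\setminus N$.

Such a $Q$ contains at most $n(Q)-1$ edges of $K$. Otherwise good dicycles would partition it, so $\varphi(Q)=\beta(Q)$, and the loop at $Q$ would put $Q$ in $N$. Also $n(Q)=1$ for $Q\in N\setminus R$. So the number of edges of $K$ with tail in $W$ is at most

$$n(Z)+\sum_{Q\in R\setminus N}(n(Q)-1)=|N|+\sum_{Q\in R}(n(Q)-1)\le n(W)-d.$$

All nodes in $W$ are out-positive, so at least $d$ of them are deficient. Since $K$ has only $d$ deficient nodes, equality holds throughout. Both assertions follow. □

**Claim 5.5.** *If $H(\mathcal P)$ has an extreme factor $K$, then $\mathcal P$ has a barrier.*

*Proof.* We use induction on $|\mathcal P|$. We grow a set $R\subseteq\mathcal P$ and keep, for each $P\in R$, an extreme factor $K_P$ such that

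- $P$ is deficient in $K_P$;
- $K_P$ has the same heads as $K$;
- $K_P$ contains every edge of $K$ whose tail is outside $R$.

Initially $R$ is the set of deficient nodes of $K$, and $K_P=K$.

Exactly $|R|-d$ edges of $K$ have their tail in $R$. If their heads include the heads of all edges of $H(\mathcal P)$ with tail in $R$, then $(\mathcal P,R)$ is a barrier. Otherwise choose an edge $e$ with tail $P\in R$ whose head $Q$ is not among them. Let $e'$ be the edge of $K$ with head $Q$, if there is one. Its tail $P'$ is outside $R$, so $e'\in K_P$. Then $K'=K_P-e'+e$ is a factor, where nothing is deleted if $e'$ does not exist.

Suppose that $K'$ is good. Then it is feasible, and $P$ is no longer deficient. By (10), $e'$ exists and $P'$ is deficient in $K'$. Add $P'$ to $R$, put $K_{P'}=K'$, and continue.

Suppose that $K'$ is not good. Then $e$ lies on a bad dicycle $\Delta$ of $K'$. By Claim 5.3, merging the nodes of $\Delta$ into their union $U$ gives a smaller partition $\mathcal P_1$.

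Let $K_1=K_P\setminus\Delta$. It has no edge with tail in $U$, and its only possible edge with head in $U$ is $e'$. So $K_1$ is a factor of $H(\mathcal P_1)$ whose dicycles avoid $U$, and it is good. If $U$ is in-positive, then so is $Q$, and $e'$ exists. Hence $K_1$ is feasible. Its deficient nodes are those of $K_P$ other than $P$, and possibly $U$. By (10), $U$ is deficient and $K_1$ is extreme.

By induction, $\mathcal P_1$ has a barrier $(\mathcal Q,R_1)$. By Claim 5.4, $U$ lies in a member of $R_1$. Hence $\mathcal Q\setminus\mathcal P\subseteq R_1$, and $(\mathcal Q,R_1)$ is a barrier for $\mathcal P$. □

Take a barrier $(\mathcal Q,R)$ for $\mathcal P_0$. For $\theta>0$, obtain $y_\theta$ from $y$ by making both of the following changes.

- For each $Q\in R$, subtract $\theta$ from $\lambda^{out}$ on $Q$, and add $\theta$ to $z_Q$.
- For each $Q\in N$, add $\theta$ to $\lambda^{in}$ on $Q$, and subtract $\theta$ from $z_Q$.

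The changes of $z_Q$ are omitted for singletons. Let $\theta^*$ be the minimum of the numbers

- $\lambda^{out}_v$, for $v\in W$;
- $z_Q$, for the non-singletons $Q\in N\setminus R$;
- $s(e)$, for the edges $e$ from a node in $R$ to a different node outside $N$;
- $\beta(Q)-\varphi(Q)$, for $Q\in R\setminus N$.

Each of these is a positive integer or $+\infty$. For the second kind, this holds because $N\setminus R\subseteq\mathcal P_0$. For the last two kinds, it follows from the definition of $N$. So $\theta^*$ is a positive integer.

**Claim 5.6.** *The vector $y_{\theta^*}$ is a regular certificate, and $y_\theta$ is not a certificate for $\theta>\theta^*$. Let $(y,M')$ be any state whose set $D'$ has at most $d$ elements. Then $(y_{\theta^*},M')$ is a state, and $|D'\cap W|=d$.*

*Proof.* Only nodes of $\mathcal Q$ can enter $\mathcal F$, and they are closed, so laminarity is preserved. Slacks inside nodes do not change. The only slacks that decrease are those in the list, and they decrease by $\theta$.

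If $S$ is a proper subset of a node, then the changes of $\lambda$ and $z$ cancel in $\beta(S)$. For a node $Q$, the value $\beta(Q)$ decreases by $\theta$ if $Q\in R\setminus N$, increases by $\theta$ if $Q\in N\setminus R$, and is otherwise unchanged. Thus $y_\theta$ is a certificate exactly when $\theta\le\theta^*$.

For a subset $S$ of a node and $u,v\in S$, the number $\lambda(S-u,S-v)+\zeta(S)$ does not change. So $S$ stays critical if it was critical. The same holds for blossom-criticality, since the slacks in $S$ are unchanged and no proper subset of $S$ enters $\mathcal F$. Hence $y_{\theta^*}$ is regular.

Let $X=V-\mathrm{tl}(M')$ and $Y=V-\mathrm{hd}(M')$. The bound (6) for $M'$ and $V$ equals $\beta(V)-\lambda(X,Y)$. It changes by $\theta^*$ times

$$|N|-|R|+|X\cap W|-|Y\cap Z|\ \le\ -d+|D'\cap W|-|Y\cap Z|\ \le\ 0.$$

The old bound was attained and the new bound is valid, so equality holds throughout. Thus $M'$ stays exact, $|D'\cap W|=d$, and every vertex of $Z$ is a head of $M'$. □

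So $(y_{\theta^*},M)$ is a state in which $\beta(V)$ is smaller by $\theta^*(|R|-|N|)>0$. This contradiction shows that $d=0$, and therefore $c(M)=\beta(V)$. □

## 6 Proofs of Theorems 3.1 and 3.2

**Lemma 6.1.** *If $c$ is rational and (8) holds in every extension, then $f$ is M-concave.*

*Proof.* Suppose that $f$ is not M-concave. A linear perturbation of $f$ amounts to adding vertex weights to $c$. By (F3) we may thus assume that $f$ has exactly two maximizers $a$ and $b$, and that $a-b$ is $+1$ in at least two coordinates. Let $M_1$ and $M_2$ be admissible factors of the maximum weight $\mu$, with $\partial M_1=a$ and $\partial M_2=b$.

If $a-b$ is $+1$ at $u^+$, then $u$ is a tail of $M_2$ but not of $M_1$. If it is $+1$ at $v^-$, then $v$ is a head of $M_1$ but not of $M_2$. Choose two such coordinates and a small rational $\varepsilon>0$. We define an extension with vertex set $V'$, weights $c'$ and a set $E$ of new edges.

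1. If the coordinates are $u_1^+,u_2^+$, add a sink $t$ and edges $u_1t,u_2t$ of weight $2\varepsilon$. Raise the weight of each old edge leaving $u_1$ or $u_2$ by $\varepsilon$.
2. If they are $v_1^-,v_2^-$, add a source $q$ and edges $qv_1,qv_2$ of weight $2\varepsilon$. Raise the weight of each old edge entering $v_1$ or $v_2$ by $\varepsilon$.
3. If they are $u^+,v^-$, add a source $q$, a sink $t$ and edges $ut,qt,qv$ of weight $\varepsilon$.

For small $\varepsilon$, the old edges of an optimal admissible factor have $\partial$-vector $a$ or $b$. So the optimum is $\mu+2\varepsilon$ in the first two cases and $\mu+\varepsilon$ in the third. The number

$$\mu'=\tfrac12\big(c'(M_1)+c'(M_2)+c'(E)\big)$$

equals $\mu+3\varepsilon$ and $\mu+3\varepsilon/2$, respectively. We show that every certificate has $\beta(V')\ge\mu'$, which contradicts (8).

We may assume that no $S\in\mathcal F$ contains a new vertex. Indeed, if $t\in S$, add $z_S$ to $\lambda^{out}$ on $S-t$ and then set $z_S=0$. No slack decreases, and $\beta(V')$ is unchanged. The value $\beta(T)$ is unchanged for the members $T\subseteq V$ of $\mathcal F$, and the other members have no cover. So we still have a certificate. A source is treated in the same way, using $\lambda^{in}$.

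Now $c'(ww')\le\lambda^{out}_w+\lambda^{in}_{w'}$ for every $ww'\in E$. Add these inequalities to (6) for $M_1$ and $M_2$, with $U=V'$. In $M_1$, $M_2$ and $E$ together, each vertex is a tail at most twice and a head at most twice. Hence $2\mu'\le2\beta(V')$. □

*Proof of Theorems 3.1 and 3.2.* By scaling, Proposition 5.1 gives (8) for rational weights under either hypothesis. Hypothesis (R) passes to extensions, since vertex weights change $c(C)$ and $c(\overline C)$ equally. So (R) implies that $f$ is M-concave, by Lemma 6.1.

Hypothesis (M) also passes to extensions. New edges lie on no dicycle, so the new degree function arises from $f$ as follows. Add a linear function. For each new edge $uv$, convolve with the M-concave function that is $0$ at the origin, the weight of $uv$ at $\chi_{v^-}-\chi_{u^+}$, and $-\infty$ elsewhere. Finally restrict to the unit cube given by the degree constraints. By (F1), the result is M-concave. Together with Lemma 6.1, this proves the equivalence in Theorem 3.2.

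It remains to prove (9) for integral $c$, under (R) or (M). Let $\omega$ be its left-hand side. The vectors $(-\chi_X,\chi_Y)$, with $X$ and $Y$ independent in the respective matroids, are the integer points of an integral generalized polymatroid. By (F2), there are integer vectors $p^{out},p^{in}$ such that the weights $c'(uv)=c(uv)-p^{out}_u-p^{in}_v$ satisfy

$$\omega\ge\max\{c'(M):M\text{ admissible}\}+\hat r^{out}(p^{out})+\hat r^{in}(p^{in}). \tag{11}$$

Replacing the negative entries of $p$ by zero does not increase the right-hand side, so we may assume that $p\ge0$.

The hypothesis in use also holds for $c'$. Let $(\lambda,z)$ be the regular certificate given by Proposition 5.1 for $c'$. Then $(\lambda+p,z)$ is an integer certificate for $c$, since all slacks and all differences $\beta(S)-\varphi(S)$ are unchanged. Blossom-critical sets remain blossom-critical.

For either matroid we have $\hat r(\lambda+p)\le\lambda(V)+\hat r(p)$. So by (11), the value of this certificate in (9) is at most $\omega$. By (6), it equals $\omega$. □

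## 7 Proofs of Theorems 3.3 and 1.2

It suffices to prove Theorem 3.3. Let $\mathcal C$ be the family of null odd dicycles, so that (R) holds. In this section "balanced" refers to null dicycles.

**Claim 7.1.** *For every blossom $B$ there is a map $\sigma$ from $V(B)$ to the group such that $\psi(uv)=\sigma(u)^{-1}\sigma(v)$ for all edges $uv$ of $B$.*

*Proof.* By induction there are such maps on $B_1,\dots,B_k$. Multiply them on the left by suitable constants, one after the other, so that the equation also holds for $u_1v_2,\dots,u_{k-1}v_k$. It then holds for the reverses of these edges too. There is a null odd dicycle in $B$ through $u_kv_1$, and all its other edges satisfy the equation. Hence so do $u_kv_1$ and its reverse. □

For a blossom with vertex set $S$, let $F_S$ be the set of all symmetric edges $uv\in i(S)$ with $\psi(uv)=\sigma(u)^{-1}\sigma(v)$. This set is balanced and contains the edges of the blossom.

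**Claim 7.2.** *Let $S$ be closed and blossom-critical with respect to a certificate. Then*

$$0\le\beta(S)-\varphi(S)=\min\{\lambda^{out}_u+\lambda^{in}_v-c(uv):uv\in i(S)\setminus F_S\},$$

*where the empty minimum is $+\infty$. If $uv$ attains the minimum, then $L_{uv}+uv$ is an optimal admissible cover of $S$.*

*Proof.* The inequality is part of Lemma 2.1. Let $uv\in i(S)\setminus F_S$. The only odd dicycle of the cover $L_{uv}+uv$ passes through $uv$. It has exactly one edge outside $F_S$, so it is not null. The cover is therefore admissible, and its weight is

$$\beta(S)-(\lambda^{out}_u+\lambda^{in}_v-c(uv)). \tag{12}$$

Conversely, an admissible cover $L$ of the odd set $S$ contains an odd dicycle that is not null. So it has an edge $uv\notin F_S$. Applying (6) to $L-uv$ shows that $c(L)$ is at most (12). □

**Integrality.** Take an optimal factor $M$ and an optimal integer certificate from Theorem 3.1. The incidence vector of $M$ satisfies (2) and (3). It also satisfies (4), since a cover of an odd set by edges of a balanced set contains a null odd dicycle.

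We construct a dual solution. For each integer $j\ge1$, add one to the multiplier of $X_j=\{v:\lambda^{out}_v\ge j\}$ in (2), provided that $X_j$ is nonempty. These sets form a chain. The vertex $v$ lies in $\lambda^{out}_v$ of them, and $\sum_jr^{out}(X_j)=\hat r^{out}(\lambda^{out})$ by the greedy algorithm. Do the same for $\lambda^{in}$ and (3).

For $T\in\mathcal F$, let $S$ be the maximal member of $\mathcal F$ that contains it. Give the multiplier $z_T$ to the pair $(T,F_S\cap i(T))$ in (4). This edge set contains a sub-blossom with vertex set $T$, so it is factor-critical on $T$.

Consider the dual constraint of an edge $e$. If $e\in i(S)\setminus F_S$ for a maximal $S\in\mathcal F$, it holds by Claim 7.2. For every other edge it says that $s(e)\ge0$. The dual value is $c(M)$ by (9), so both solutions are optimal.

**The algorithm.** Let the matroids be free and let $n=|V|$. Start from the initial state of Section 5, and keep a blossom for each member of $\mathcal F$ and each node. While $d=|D|>0$, perform the following *round*.

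Run the search of Claim 5.5 from $\mathcal P_0$ and $K_0$. The construction of the barrier used the minimal choice of the state only through (10). If we meet a feasible factor that violates (10), we lift it and obtain a state with smaller $d$. Otherwise we find a barrier, replace $y$ by $y_{\theta^*}$ and keep $M$. This does not increase $d$.

A round takes polynomially many operations. Claim 7.2 gives the values $\varphi(Q)$ of the nodes, and hence the loops and $\theta^*$. To test a dicycle of $H(\mathcal P)$, form the cover $L$ from the proof of Claim 5.3. If $L$ is admissible, the dicycle is good. If not, that proof shows that the union of its nodes is blossom-critical, and Claim 7.2 decides the question. In either case, we get the cover needed to lift a good dicycle.

Each dual change lowers the nonnegative number $\beta(V)$ by at least $\theta^*$. So the dual variables stay bounded by $n\max|c|$. It remains to bound the number of rounds.

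**Claim 7.3.** *While $d$ is unchanged, no vertex leaves $W$ from one round to the next. While $d$ and $W$ are both unchanged, there are $O(n)$ rounds.*

*Proof.* Let $w\in P\in R$. Lift the factor $K_P$ from the last search of the round, choosing $w$ as the vertex of $P$ that is not a tail. This gives a state whose set $D'$ has $d$ elements and contains $w$. By Claim 5.6 it remains a state after the dual change, and $D'$ does not grow. Claim 5.6, applied in the next round, shows that $d$ elements of $D'$ lie in the next $W$. So $w$ does.

Now fix $d$ and $W$. The factor $M$ is then fixed too. Call $w\in W$ a *base* if it is not the head of an edge of $M$ with tail in $W$. By Claim 5.4 for $K_0$ and Lemma 2.1(b), no member of $R\cap N$ contains a base. Each $Q\in R\setminus N$ does contain one. Indeed, by Lemma 2.1(a) and (c), $M$ neither enters $Q$ from $W-Q$ nor covers $Q$.

So $R\setminus N$ consists of the members of $R$ that contain a base. After the dual change, each of them is a singleton or belongs to $\mathcal F$. It is therefore contained in a member of the next $R\setminus N$. Conversely, each member of the next $R\setminus N$ contains a base, and hence contains one of the present members. Thus $\sum_{Q\in R\setminus N}(|Q|-1)$ increases whenever the family $R\setminus N$ changes, and this happens at most $n$ times.

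By Claim 5.4 and Lemma 2.1(a), $N\setminus R$ consists of the nodes of $\mathcal P_0$ outside $W$ that $M$ enters from $W$. No set outside $W$ is added to $\mathcal F$. So $N\setminus R$ changes only when a set outside $W$ leaves $\mathcal F$, which happens at most $n$ times.

The direction of the dual change is determined by $W$, $R\setminus N$ and $N\setminus R$. It cannot be the same in two consecutive rounds, since $\theta^*$ is the largest possible step. □

There are thus $O(n^3)$ rounds. At the end $d=0$, and we have an admissible factor $M$ and a regular certificate with $c(M)=\beta(V)$. The construction above turns them into optimal primal and dual solutions, with the distinct sets $X_j$ and their multiplicities found by sorting. This proves Theorem 3.3, and hence Theorem 1.2. □
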